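# The Price of Topology in Bayesian Closed Surface Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor products of a cyclic basis describe a closed surface as the image of a torus. Existing theory for this model treats the torus coordinates of the data as known, although they are never observed and the objects being scanned are rarely tori. We study the posterior with the coordinates integrated out, for surfaces of any genus. At small noise, it contracts in Hellinger distance at rate $N^{-1/2+o(1)}$ for a smooth torus, and at rate exactly $N^{-1/3+o(1)}$ for every other smooth closed surface, including the round sphere. We then allow more than two latent angles. With four, a single prior adapts to every genus and every Hölder smoothness, and attains the small-noise minimax rate up to a factor $N^{o(1)}$. With three, a polynomial loss remains, which we prove in the presence of a negligible clutter term. The positive result holds for $d$-dimensional manifolds with $d+2$ angles.

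**Keywords:** Bayesian nonparametrics; Genus; Latent variables; Manifold learning; Posterior contraction; Tensor products.

## 1. Introduction

The input to surface reconstruction is a cloud of $N$ points scattered about an unknown closed surface $M\subset\mathbb R^3$. The points carry no coordinates on $M$, and the topology of $M$ is not given. Binette, Pati and Dunson (2020) model such data as $S(u_i,v_i)$ plus Gaussian noise, where $S$ is a tensor product of the cyclic bases of Róth et al. (2009). For $\alpha$-smooth $S$ they obtain the posterior rate $N^{-\alpha/(2\alpha+2)}$ up to logarithms, assuming that the $(u_i,v_i)$ are known. In their applications the coordinates come from a preliminary algorithm, and a torus is fitted to a skull and to a head. The first problem they leave open is arbitrary genus, for which they anticipate new basis functions.

Rates with unobserved coordinates are available for univariate densities (Pati et al., 2011; Zhou et al., 2017) and for sieve likelihood estimators given a sufficiently regular generating map (Chae et al., 2023). Mismatch between the topologies of the latent space and the data is a recognized difficulty for such models; see the survey of Loaiza-Ganem et al. (2024). Stéphanovitch et al. (2024) prove minimax rates for an adversarial estimator with a latent torus, provided the data manifold is also a torus. General topology has been handled with several charts (Schonsheck et al., 2019; Tang and Yang, 2023; Stéphanovitch, 2025), with a discontinuous chart selector (Dahal et al., 2023), or with mixtures that have no generating map (Berenfeld et al., 2022). These works do not determine what a single smooth map loses when its domain has the wrong topology.

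We determine this loss and show how to remove it without changing the basis. Let the latent space be the $k$-dimensional torus. For a smooth surface and small noise, the posterior Hellinger rates are as follows, up to factors $N^{o(1)}$.

| | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| genus one | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| any other genus | exactly $N^{-1/3}$ | polynomially slower than $N^{-1/2}$ along a sequence | $N^{-1/2}$ |

The precise conditions are in Theorems 5–7. At finite smoothness, four angles give the minimax rate of a *two*-dimensional problem.

The loss comes from folds, which concentrate probability. With two angles, the best one can do is to confine the folds to a region the size of one cell of the control net. With three, some fold creates a logarithmic ridge that no other fold can cancel. With four, the singularities come with both signs and cancel exactly. They can do so within an arbitrarily thin layer, which makes the extra angles almost free.

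## 2. Outline of the Method

### 2.1. Terminology

Let $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, with uniform probability measure $\mathfrak m$. The cyclic basis functions
$$B^n_j(u)\propto[1+\cos\{u+2\pi j/(2n+1)\}]^n,\qquad j=0,\dots,2n,$$
form a basis of the trigonometric polynomials of degree at most $n$ (Róth et al., 2009).

**Definition 1** *A tensor product map of degree $(n_1,\dots,n_k)$, $n_i\ge1$, is a map $S:\mathbb T^k\to\mathbb R^D$ of the form*
$$S(u)=\sum_{j_1,\dots,j_k}d_{j_1\dots j_k}B^{n_1}_{j_1}(u_1)\cdots B^{n_k}_{j_k}(u_k).$$
*Its number of control points is $\#S=\prod_i(2n_i+1)$.*

**Definition 2** *A weighted manifold $(M,\mu)$ is a closed connected $C^\infty$ manifold of dimension $d\ge2$ with a probability measure of smooth positive density. It is a smooth surface if $d=2$ and $M$ is embedded in $\mathbb R^3$.*

### 2.2. Closed Surface Model

The observations are independent copies of
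$$Y=S_0(X)+\sigma_0Z,\qquad X\sim\mu,\quad Z\sim \mathrm N(0,I_D),$$
where $(M,\mu)$ is a weighted manifold, $S_0:M\to\mathbb R^D$, and $X,Z$ are independent. For a smooth surface, $S_0$ is the inclusion. The noise level $\sigma_0\le1$ may depend on $N$. Write $\mu_0$ for the law of $S_0(X)$, and $p_0$ and $P_0$ for the density and law of $Y$.

Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2I_D)$ density. We fit
$$p_{S,\sigma}(y)=\int_{\mathbb T^k}\phi_\sigma\{y-S(u)\}\,\mathfrak m(du),$$
whose law is denoted by $P_{S,\sigma}$. For $k=2$ and $D=3$, this is the model of Binette et al. with uniform coordinates integrated out. We allow a negligible clutter term, so the likelihood is formed from
$$\tilde p_{S,\sigma}=(1-\omega)p_{S,\sigma}+\omega\phi_2,\qquad \omega\in\{0,N^{-2}\}.$$
Only Theorem 7 requires $\omega>0$.

### 2.3. Model for the Control Points

Fix $k$. Each degree receives prior probability proportional to $e^{-\#S}$. Given the degree, the control points are jointly Gaussian, with the covariance that makes the coefficients of $S$ in the real orthonormal Fourier basis independent $\mathrm N(0,I_D)$. Independently, $\sigma$ is uniform on $[\underline\sigma_N,1]$, where $\underline\sigma_N=\exp(-\log^2N)$.

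This prior replaces the double shrinkage prior of Binette et al. It does not depend on $M$, $\mu$, $\sigma_0$ or the smoothness of $S_0$.

## 3. Support of the Prior and Posterior Convergence Rates

### 3.1. General Notation

Write $H=H(S,\sigma)=\|\sqrt{p_{S,\sigma}}-\sqrt{p_0}\|_2$, $K$ for Kullback–Leibler divergence, and $T_*\nu$ for the image of a measure. Constants $c,C$ may change from line to line. The posterior *concentrates on* a sequence of sets if their posterior probabilities tend to one in $P_0^N$-probability.

We use Bernstein's inequality $\|\partial_iS\|_\infty\le n_i\|S\|_\infty$. We also use Jackson's inequality: for smooth $T$ and any degree, some tensor product map $S$ of that degree satisfies
$$\|S-T\|_\infty\le C_j\sum_i n_i^{-j}\|\partial_i^jT\|_\infty,\qquad j\ge1.\tag{1}$$
For every set $B$, the triangle inequality in $L_2(B)$ gives
$$P_{S,\sigma}(B)\le2P_0(B)+2H^2,\qquad P_0(B)\le 2P_{S,\sigma}(B)+2H^2.\tag{2}$$
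Finally, for any $T:\mathbb T^k\to\mathbb R^D$ and $|\sigma-\sigma_0|\le\sigma_0/2$,
$$H^2\le K(p_0,p_{S,\sigma})\le K(\mu_0,T_*\mathfrak m)+C\sigma_0^{-2}\{\|S-T\|_\infty^2+|\sigma-\sigma_0|^2\}.\tag{3}$$
To see this, give $U$ the density $(d\mu_0/dT_*\mathfrak m)\circ T$, so that $T(U)+\sigma_0Z\sim P_0$. Compare the two joint laws of $(U,Y)$ and then marginalize.

### 3.2. Support

The first result gives an exact parameterization in which two extra angles move the image point by only $O(r)$. Derivatives refer to any fixed embedding of $M$.

**Lemma 3** *For every weighted manifold and all small $r>0$, there is a smooth map $F_r:\mathbb T^d\times\mathbb T^2\to M$ with $F_{r*}\mathfrak m=\mu$ and*
$$\|\partial_u^i\partial_z^jF_r\|_\infty\le C_{ij}\,r^{1-|i|},\qquad |i|+|j|\ge1.$$
*Here $u\in\mathbb T^d$, $z\in\mathbb T^2$, and $C_{ij}$ does not depend on $r$.*

The best accuracy available with $Q$ control points is
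$$E_k(Q)=\inf\{H(S,\sigma):\ S:\mathbb T^k\to\mathbb R^D,\ \#S\le Q,\ 0<\sigma\le1\}.$$

**Theorem 4** *Fix $\eta,b>0$. The following hold for all large $Q$.*

*(a) If $k\ge d+2$ and $S_0\in C^\alpha(M;\mathbb R^D)$, then $E_k(Q)\le Q^{-\alpha/d+\eta}/\sigma_0$. If $M$ is diffeomorphic to $\mathbb T^d$, then $k\ge d$ suffices.*

*(b) For every smooth surface, $E_2(Q)\le Q^{-1+\eta}$ whenever $\sigma_0\ge Q^{-b}$.*

*(c) For a smooth surface that is not a torus, $E_2(Q)\ge c/Q$ whenever $\sigma_0\le Q^{-2}/\log Q$.*

*(d) For a smooth surface that is not a torus, there is $A<\infty$, independent of $\sigma_0$, such that $E_3(Q)+\sigma_0\ge Q^{-A}$.*

### 3.3. Rate of Convergence of the Posterior

Put
$$r_N=(\sigma_0^2/N)^{1/(2\alpha+d)},\qquad \epsilon_N=r_N^\alpha/\sigma_0.$$
Here $r_N^\alpha$ is the regression rate with known coordinates, and the Hellinger distance measures displacement in units of $\sigma_0$.

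**Theorem 5** *Let $k\ge d+2$, $\alpha>0$ and $N^{-\alpha/d}\le\sigma_0\le1$. For every weighted manifold and every $\eta>0$, the posterior concentrates on*
$$\{H\le N^\eta\epsilon_N,\quad \#S\le N^{1+\eta}\epsilon_N^2\},$$
*uniformly over $S_0$ in bounded subsets of $C^\alpha(M;\mathbb R^D)$.*

*If also $D>d$, $\alpha\ge1$ and $\sigma_0\le r_N$, then every estimator of $p_0$ has maximal Hellinger risk at least $c\epsilon_N$ over some such bounded set. When $M$ is a surface in $\mathbb R^3$, this set can be taken to consist of embeddings.*

For surfaces, the rate is therefore minimax up to $N^{o(1)}$ when $N^{-\alpha/2}\le\sigma_0\le N^{-1/(2\alpha)}$. For a smooth surface and $\sigma_0\ge N^{-b}$, letting $\alpha$ grow gives $H\le N^{-1/2+\eta}$ and $\#S\le N^\eta$. The model with two angles behaves differently.

**Theorem 6** *Let $k=2$, let $(M,\mu)$ be a smooth surface, and let $N^{-b}\le\sigma_0\le N^{-a}$ with $0<a\le b$. Fix $\eta>0$.*

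*(i) If $M$ is a torus, the posterior concentrates on $\{H\le N^{-1/2+\eta},\ \#S\le N^\eta\}$.*

*(ii) If $M$ is not a torus, it concentrates on*
$$\{H\le N^{-1/3+\eta},\quad N^{\min(1/3,\,a/2)-\eta}\le\#S\le N^{1/3+\eta}\}.$$
*If moreover $a>2/3$, it concentrates on $\{N^{-1/3-\eta}\le H\le N^{-1/3+\eta}\}$.*

*The upper bounds also hold for $k=3$.*

**Theorem 7** *Let $k=3$ and $\omega=N^{-2}$, and let $(M,\mu)$ be a smooth surface that is not a torus. There are $b,c>0$ and a sequence of sample sizes $N\to\infty$, with noise levels $N^{-b}\le\sigma_0\le N^{-1}$, along which the posterior concentrates on $\{H\ge N^{-1/2+c}\}$.*

Thus, with the clutter term and $k\ge2$, the contraction rate of Theorem 5 holds for all closed surfaces if and only if $k\ge4$. All proofs are in the Appendix.

## 4. Applications

The rates also have geometric consequences. Let $h_D$ denote Hausdorff distance. For $k=2$, the divergence formula assigns to $S$ the signed enclosed volume
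$$V(S)=\frac13\int_{[-\pi,\pi]^2}S\cdot(\partial_1S\times\partial_2S)\,du.$$

**Corollary 8** *Let $(M,\mu)$ be a smooth surface and $N^{-b}\le\sigma_0\le N^{-a}$ with $a>0$. Put $e_N=N^{-1/3}$ for $k=2,3$ and $e_N=N^{-1/2}$ for $k\ge4$. For every $\eta>0$, the posterior concentrates on*
$$h_D\{S(\mathbb T^k),M\}\le4\sigma_0\log N+N^\eta e_N.$$
*However, if $k=2$, $a>1/3$ and $M$ has genus at least two, the posterior distribution of $V(S)$ converges to a point mass at zero.*

## 5. Discussion

The cyclic basis suffices for arbitrary genus, with no parameterization step and no selection among topologies. Two angles locate the surface, but lose a power of $N$ and can give an inconsistent signed volume. Four angles give the optimal Hellinger rate, although a posterior draw is then a thin solid near $M$ and need not be an embedded surface.

Several questions remain. We do not know the exact exponent for $k=3$, or for $k=2$ at noise above $N^{-2/3}$. Theorem 4 holds for any fitting method, whereas Theorems 5–7 concern the prior of §2.3. We do not claim that the Hausdorff bound is optimal; see Genovese et al. (2012) for that loss. Posterior computation is not addressed here.

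## Appendix A.

### A.1. Proof of Lemma 3

We first parameterize $M$ by a map that is bent along disjoint hypersurfaces. We then use the extra angles to smooth each bend without changing the law. For $\lambda\in\{-1\}\cup[1/2,1]$, let
$$\kappa_\lambda(x)=x\quad(x\le0),\qquad \kappa_\lambda(x)=\lambda x\quad(x\ge0).$$
Normalize $dz$ on $\mathbb T^2$ to have mass one.

**Proposition 9** *There are functions $f_\lambda:\mathbb R\times\mathbb T^2\to\mathbb R$, jointly smooth in $(\lambda,x,z)$ and equal to $\kappa_\lambda(x)$ for $|x|\ge1$, such that $f_\lambda(x,z)$ and $\kappa_\lambda(x)$ have the same law when $(x,z)$ is uniform on $[-1,1]\times\mathbb T^2$.*

**Proof** *Step 1: local singularities.* Push Lebesgue measure on $\mathbb R^3$, cut off smoothly near the origin, forward by a form $\pm y_1^2\pm y_2^2\pm y_3^2$. Near $t=0$, the resulting density is a smooth function plus
$$2\pi\sqrt{t_+},\qquad-2\pi\sqrt{t_-},\qquad-2\pi\sqrt{t_+},\qquad2\pi\sqrt{t_-}\tag{4}$$
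for index $0,1,2,3$ respectively.

For index 0, differentiate the volume of a ball. For index 2, use the cutoff $\zeta(y_1^2)\zeta(y_2^2+y_3^2)$, where $\zeta=1$ near and to the left of zero. The density is
$$\pi\int_{y_1^2\ge t}\zeta(y_1^2)\zeta(y_1^2-t)\,dy_1.$$
For small $t$, this is the same integral over $\mathbb R$ minus $2\pi\sqrt{t_+}$. The other cases follow by changing signs. Thus indices differing by two can cancel, as they do in the method of stationary phase.

Similarly, on $\mathbb T\times\mathbb R^2$ the function $\pm|y|^2$ sends $d\theta\,dy/(2\pi^2)$ to $1\{\pm t>0\}\,dt$.

*Step 2: two auxiliary functions.* Take disjoint small circles $\Gamma_\pm$ in $\mathbb R\times\mathbb T^2$, with tubular coordinates $(\theta,y)$. Choose a smooth function $g$ of each of the following types:

- (I) $g=x$ for large $|x|$, and $g=\pm|y|^2$ near $\Gamma_\pm$.
- (II) $g=|x|$ for large $|x|$, $g=|y|^2$ near $\Gamma_+$, and $g>0$ off $\Gamma_+$.

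After a small perturbation away from the circles and the ends, all other critical points are nondegenerate, hence finite in number. Every value, except 0 in type II, is taken at a regular point. Indeed, its level set separates $\mathbb R\times\mathbb T^2$, which finitely many circles and points cannot do.

By Milnor (1965, Lemma 8.2), there is a smooth $\beta$ on $\mathbb R^3$, equal to $y_1$ outside a compact set, with exactly two critical points. They are nondegenerate, of indices 0 and 1, with values $v_0<v_1$. The function $a_1-\beta(a-y)$, with $a_1=v_0+v_1$, has indices 2 and 3 at these same two values. For large $a_2$, the two modifications of $y_1$ have disjoint supports. Combining them gives a block with indices $0,2$ on one level and $1,3$ on another.

For each original nondegenerate critical point $p$ of $g$, choose a regular point on the same level, with coordinates in which $g=g(p)+y_1$. Insert a translated and shrunken block there, so that its critical point with the index of $p$ lies on the level $g(p)$. Take the blocks disjoint, and small enough to preserve positivity in type II.

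*Step 3: weights.* Choose a smooth positive density $w$ that equals $dx\,dz$ for large $|x|$ and $d\theta\,dy/(2\pi^2)$ near the critical circles. Near each nondegenerate critical point, let it be constant in Morse coordinates. Use the constant 2 at the point of each block whose index differs by two from that of the corresponding $p$. Use the constant 1 at all other such points.

All terms (4) then cancel. In type I, the jumps from $\Gamma_\pm$ cancel too. So $g_*w$ has a smooth positive density $h$, on $\mathbb R$ in type I and on $[0,\infty)$ in type II. Far out, $h=1$ in type I and $h=2$ in type II.

In type II, put $g_{-1}=-g$ and $w_{-1}=2w/h(g)$.

In type I, $W=w/h(g)$ satisfies $g_*W=dt$. With $\zeta$ a cutoff of small support, put
$$W_+=\zeta(|y|^2)\frac{d\theta\,dy}{2\pi^2}+1\{g>0\}\{1-\zeta(g)\}W,$$
where the first term is placed near $\Gamma_+$. This density is smooth and nonnegative, and $g_*W_+=1\{t>0\}dt$. Let $\vartheta$ be smooth, convex and equal to $x_+$ for $|x|\ge1$. For $\lambda\in[1/2,1]$, define $g_\lambda$ and $w_\lambda$ by pulling back $g$ and $W+(\lambda^{-1}-1)W_+$ under the diffeomorphism
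$$(x,z)\mapsto(x+(\lambda-1)\vartheta(x),z).$$

For every $\lambda$, we now have $g_{\lambda*}w_\lambda=\kappa_{\lambda*}dx$. For large $|x|$, we also have $g_\lambda=\kappa_\lambda$ and $w_\lambda=dx\,dz$.

*Step 4: making the density uniform.* For large $R$, the slab $\{|x|\le R\}$ equals $g_\lambda^{-1}(\kappa_\lambda[-R,R])$, so its $w_\lambda$-mass is $2R$. Let $T_\lambda$ be the triangular map of Rosenblatt (1952). Its first coordinate is $x+\int_{-\infty}^x(\int w_\lambda dz-1)$. The others are $2\pi$ times the successive conditional distribution functions of $z_1$ and $z_2$.

This is a diffeomorphism of $\mathbb R\times\mathbb T^2$, smooth in $\lambda$. It sends $w_\lambda$ to $dx\,dz$ and is the identity outside the slab. Hence $f_\lambda(x,z)=R^{-1}g_\lambda\{T_\lambda^{-1}(Rx,z)\}$ has the required properties. ∎

We need two standard facts.

- **Moser's theorem.** Any two smooth positive probability densities on a closed connected manifold are related by a diffeomorphism (Moser, 1965).
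- **Covering by an immersed ball.** There is a local diffeomorphism $\psi:\mathbb R^d\to M$ mapping a prescribed open ball onto $M$.

For the second fact, cover $M$ by the interiors of finitely many embedded balls, and join each to the next by a thin immersed tube. Disjoint copies of the balls, joined by these tubes, form a ball immersed in $M$. Its interior is diffeomorphic to $\mathbb R^d$, and a compact part of the interior already covers $M$. Now translate and rescale.

**Proposition 10** *There is a continuous $F_0:\mathbb T^d\to M$ with $F_{0*}\mathfrak m=\mu$ that is smooth outside finitely many disjoint closed hypersurfaces. Each such hypersurface $\Sigma$ has collar coordinates $(s,x)$ in which $\mathfrak m$ is proportional to $ds\,dx$ and*
$$F_0(s,x)=\psi_\Sigma\{s,\kappa_{\lambda(s)}(x)\},$$
*with $\psi_\Sigma$ smooth and $\lambda:\Sigma\to\{-1\}\cup[1/2,1]$ smooth.*

**Proof** Since $\mathbb T^{d-1}\times\mathbb R$ embeds in $\mathbb R^d$, there is a local diffeomorphism $\psi:\mathbb T^{d-1}\times\mathbb R\to M$ mapping the interior of $\mathcal A=\mathbb T^{d-1}\times[0,1]$ onto $M$. The density of $\psi_*(\mathrm{Leb}|_{\mathcal A})$ jumps along $\psi(\partial\mathcal A)$. We cancel these jumps by jumps placed inside $\mathcal A$.

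Each point of $\partial\mathcal A$ has a neighborhood $B$ and a diffeomorphism $\iota$ from $B$ into the interior of $\mathcal A$ with $\psi\circ\iota=\psi$. In $B\cap\mathcal A$, take a smooth convex body with a flat face on $\partial\mathcal A$ around that point. Let $(s,x)$ be normal coordinates about its boundary $\Sigma$, with $x>0$ outside.

Cover $\partial\mathcal A$ by the interiors of an even number $L$ of these faces. Let $c_1,\dots,c_L$ be a subordinate partition of unity, and extend $c_l$ by zero to $\Sigma_l$. With one cutoff $\zeta$ of small support, put
$$o_l=c_l(s)\zeta(x)1\{x>0\}\,ds\,dx.$$
Then $\mathrm{Leb}|_{\mathcal A}+\sum_lo_l$ has a smooth compactly supported density.

Take $L$ copies of $\mathcal A$, and give the $l$th copy the measure $\beta_l+\iota_{l*}o_l$. Here $\beta_l$ is smooth and positive, equals $\mathrm{Leb}/L$ near $\partial\mathcal A$, and equals $\iota_{l*}(ds\,dx)$ near $\iota_l(\Sigma_l)$. The total image on $M$ is
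$$\psi_*\Big(\mathrm{Leb}|_{\mathcal A}+\sum_lo_l\Big)+\sum_l\psi_*\big(\beta_l-\mathrm{Leb}|_{\mathcal A}/L\big).$$
It is smooth, and it is positive because $\psi$ maps the interior of $\mathcal A$ onto $M$.

Glue the copies cyclically, alternately along their upper and lower boundaries. This gives a $d$-torus with a map to $M$. At the gluing hypersurfaces, the map has the stated form with $\lambda=-1$.

Near $\iota_l(\Sigma_l)$, the measure is $(1+c_l(s)1\{x>0\})\,ds\,dx$. Put $\lambda(s)=1/\{1+c_l(s)\}$ and precompose there with
$$x\mapsto x+\{\lambda(s)-1\}x_+\zeta(x),$$
taking $\zeta$ nonincreasing for $x>0$. This homeomorphism is smooth off $x=0$, has derivative at least $1/2$, and equals $\kappa_{\lambda(s)}$ near $x=0$. The measure there becomes $ds\,dx$.

Both the source measure and its image are now smooth and positive. Normalize them, and apply Moser's theorem on the torus and on $M$. ∎

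To prove Lemma 3, set
$$F_r(s,x,z)=\psi_\Sigma\{s,\ rf_{\lambda(s)}(x/r,z)\}$$
in each collar, and $F_r=F_0$ elsewhere. This map is smooth and agrees with $F_0$ for $|x|\ge r$. Conditionally on $s$ and on $|x|\le r$, Proposition 9 shows that the law is unchanged. Hence $F_{r*}\mathfrak m=\mu$.

In the variables $(u/r,z)$, every derivative of positive order of both arguments of $\psi_\Sigma$ is $O(r)$. The chain rule gives the stated bounds. ∎

### A.2. Proof of Theorem 4(a) and (b)

We construct uniformly bounded maps $T$ and $S^*$, with $\#S^*\le Q$, for which the asserted bound is satisfied by
$$\Delta=\{K(\mu_0,T_*\mathfrak m)+\|S^*-T\|_\infty^2/\sigma_0^2\}^{1/2}.\tag{5}$$
This suffices by (3), since constants can be absorbed into $Q^\eta$. An unused angle multiplies $\#S^*$ by three.

*Part (a).* Let $T=S_0\circ F_r$, so that $T_*\mathfrak m=\mu_0$. Smoothing in charts with a kernel of high order gives a map $S_{0,r}$ within $Cr^\alpha$ of $S_0$, with $j$th derivatives $O(r^{-j})$. By Lemma 3, all derivatives of $S_{0,r}\circ F_r$ in the variables $(u/r,z)$ are bounded uniformly in $r$.

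Apply (1) with degree $\lceil m/r\rceil$ in each $u_i$ and degree $m$ in each $z_i$. This gives, for every $j$,
$$\|S^*-T\|_\infty\le Cr^\alpha+C_jm^{-j},\qquad\#S^*\le Cm^{d+2}r^{-d}.$$
Take $m$ to be a small power of $Q$, choose $r$ so that the last bound equals $Q$, and take $j$ large.

If $M$ is a torus, replace $F_r$ by a Moser diffeomorphism $\mathbb T^d\to M$.

*Part (b).* Let $|u|$ be the distance to $0$ in $\mathbb T^2$. The punctured torus immerses in the plane, as in the torus trick of Kirby (1969). So some smooth map $\mathbb T^2\to\mathbb R^2$ is a local diffeomorphism on $\{|u|\ge1/2\}$. By Whitney (1955), an arbitrarily small perturbation has only folds and cusps as singularities.

Composing with the map $\psi:\mathbb R^2\to M$ of §A.1 gives $F:\mathbb T^2\to M$ with these properties:

- $F$ is a local diffeomorphism on $\{|u|\ge1/2\}$ and maps $\{|u|>1\}$ onto $M$.
- $F$ has bounded multiplicity.
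- The Jacobian $J_F$ has nonzero gradient on its zero set.

By the area formula, the density $\xi$ of $F_*\mathfrak m$ satisfies
$$\int\xi^\gamma\le C\int|J_F|^{1-\gamma}<\infty,\qquad1<\gamma<2.\tag{6}$$

We now make the unit disc, which contains all singularities, very improbable. Choose a smooth $R$ on $(0,\infty)$ with $R'>0$, equal to $1+1/\log(1/\rho)$ for small $\rho$ and to $\rho$ for $\rho\ge3$. The radial map $\Phi_0(u)=R(|u|)u/|u|$ sends the punctured torus onto $\{|u|>1\}$.

The measure $\Phi_{0*}\mathfrak m$ has a smooth density on all of $\mathbb T^2$. Indeed, at radius $1+t$, for small $t>0$, the density is $e^{-2/t}/\{t^2(1+t)\}$. Hence $F_*\Phi_{0*}\mathfrak m$ is smooth and positive. After composing $F$ with a Moser diffeomorphism, we may assume it equals $\mu$.

Choose smooth nondecreasing functions $\theta$ and $\chi$ on $[0,\infty)$ such that

- $\theta(t)=t/2$ on $[0,1]$ and $\theta=1$ on $[3,\infty)$;
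- $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$.

For small $h$, let $\Phi_h$ be the radial map with profile
$$R_h(\rho)=\theta(\rho/h)+\chi(\rho/h)\{R(\rho)-1\}.$$
It is a diffeomorphism of $\mathbb T^2$, equals $\Phi_0$ for $|u|\ge3h$, and has $j$th derivatives $O(h^{-j})$. Its Jacobian $R_hR_h'/\rho$ is at least $1/(4h^2)$ for $\rho\le h$, and at least $1/(2\rho^2\log^2\rho)$ for $h\le\rho\le3h$. Thus the images of $\mathfrak m|_{\{|u|\le3h\}}$ under both $\Phi_h$ and $\Phi_0$ are at most $\delta\mathfrak m$, where $\delta=Ch^2\log^2h$.

Put $T=F\circ\Phi_h$ and write $dT_*\mathfrak m/d\mu=1+e$. Then $-C\delta\le e\le C\delta\xi$. The lower bound holds because the removed mass lies in $\{|u|\ge1\}$, where $F$ is regular. By (6),
$$K(\mu,T_*\mathfrak m)=\int\{e-\log(1+e)\}\,d\mu\le C\int|e|^\gamma d\mu\le C_\gamma\delta^\gamma.$$

Take $h=Q^{-1/2+\eta'}$ and both degrees of order $Q^{1/2}$. By (1), $\|S^*-T\|_\infty\le C_jQ^{-j\eta'}$ for every $j$. Since $\sigma_0\ge Q^{-b}$, choosing $\eta'$ small, $\gamma$ near 2 and $j$ large gives $\Delta\le Q^{-1+\eta}$. ∎

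### A.3. Proof of Theorem 4(c) and (d)

Let $M^\rho$ be the $\rho$-neighborhood of $M$. Fix $\tau>0$ so that the nearest point projection $\pi_M$ is smooth on $M^{3\tau}$.

**Proposition 11** *There is $c_0>0$ with the following property. If $\#S\le Q$, $H\le c_0Q^{-1/2}$ and $\sigma_0\le c_0/\log Q$, then $\sigma\le C\sigma_0$ and $S(\mathbb T^k)\subset M^\tau$. Consequently, in the variables $n_iu_i$, the derivatives of $S$ and of $G=\pi_M\circ S$ of each order are bounded independently of $S$.*

**Proof** For a large constant $C_1$, the set $M^{C_1\sigma_0}$ has $P_0$-probability at least $3/4$, and hence $P_{S,\sigma}$-probability at least $1/2$. Integrating over parallel surfaces shows that a Gaussian with covariance $\sigma^2I_3$ gives this set mass at most $C\sigma_0/\sigma$, whatever its center. So $\sigma\le C\sigma_0$.

Suppose that $\rho=\max_u\operatorname{dist}\{S(u),M\}\ge\tau$. Then $\|S\|_\infty\le C\rho$. By Bernstein's inequality, the distance exceeds $\rho/2$ on a set of measure at least $c/Q$. The complement of $M^{\tau/4}$ therefore has $P_{S,\sigma}$-probability at least $c/Q$, while its $P_0$-probability is at most $Ce^{-c/\sigma_0^2}$. This contradicts (2) for small $c_0$.

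The last assertion follows from Bernstein's inequality and the chain rule. ∎

*Proof of part (c).* We may assume that $H\le1/Q$, so Proposition 11 applies. The map $G:\mathbb T^2\to M$ has a critical point. Otherwise it would be a covering, and $M$ would have Euler characteristic zero.

Center the rescaled variables $(x,y)$ at a critical point, and let $J$ be the Jacobian of $G$ in these variables. Then $J(0)=0$, and the first two derivatives of $J$ are bounded by a constant $C_2\ge1$. We claim that, for small $\delta$,
$$\operatorname{area}\{x^2+y^2\le1:\ |J|\le\delta\}\ge c\delta.\tag{7}$$

Put $g=|\nabla J(0)|$. If $g\le\sqrt\delta$, the disc of radius $\sqrt\delta/(2C_2)$ suffices. Otherwise, rotate so that $\nabla J(0)=(g,0)$. On the disc of radius $g/(2C_2)$, we have $g/2\le\partial_xJ\le3g/2$. For each $|y|\le g/(8C_2)$, the bound $|J(0,y)|\le C_2y^2/2$ gives a zero of $J(\cdot,y)$ with $|x|\le g/(64C_2)$. Within distance $\delta/(8C_2g)$ of that zero, $|J|\le\delta$. Integrating in $y$ proves (7).

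By (7), there are $L\ge c/\delta$ disjoint discs of radius $\delta$ whose centers satisfy $|J|\le\delta$. Let $\mathcal E$ be their union, so that $\mathfrak m(\mathcal E)\ge cL\delta^2/Q$.

The image of each disc lies within $C\delta^2$ of a tangent ellipse with semiaxes $s_1\delta$ and $s_2\delta$, where $s_1,s_2\le C$ and $s_1s_2\le\delta$. The points of $M$ within $2\delta^2$ of $G(\mathcal E)$ therefore have $\mu$-measure at most $CL\delta^3$. Let
$$B=\{y\in M^{2\tau}:\operatorname{dist}(\pi_My,G(\mathcal E))\le\delta^2\},\qquad\delta=c_1/Q.$$
Both $\sigma$ and $\sigma_0$ are $O(Q^{-2}/\log Q)$. So, under either law, the noise exceeds a fixed small multiple of $\delta^2$ with probability $o(Q^{-2})$. Hence
$$P_{S,\sigma}(B)\ge cL\delta^2/Q,\qquad P_0(B)\le CL\delta^3+o(Q^{-2}),$$
with $c$ and $C$ independent of $c_1$. For small fixed $c_1$, (2) gives
$$H^2\ge cL\delta^2/Q-o(Q^{-2})\ge c/Q^2.\qquad∎$$

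*Proof of part (d).* Call a sequence indexed by $Q$ *moderate* if it is $O(Q^C)$ for some $C$, and *negligible* if it is $O(Q^{-C})$ for every $C$. If (d) fails, then $H+\sigma_0$ is negligible along a sequence with $Q\to\infty$ and $\#S\le Q$.

Proposition 11 gives maps $G:\mathbb T^3\to M$ with moderate derivatives. For a function $f$ on $M$, integrate $f\circ\pi_M$, cut off outside $M^{2\tau}$, against $P_{S,\sigma}-P_0$. This gives
$$\Big|\int f\,dG_*\mathfrak m-\int f\,d\mu\Big|\le C\|f\|_{C^1}(H+\sigma_0).\tag{8}$$
In particular, for each fixed $b$ and all large $Q$,
$$G_*\mathfrak m\{\text{ball of radius }\rho\}\le C\rho^2\qquad(\rho\ge Q^{-b}).\tag{9}$$

*Step 1: $G$ has only folds, with polynomial bounds.* Fix a large integer $j_0$. Call $u$ *$C$-good* if there are charts containing the balls of radius $Q^{-C}$ about $u$ and $G(u)$ such that:

- the charts and their inverses have $C^{j_0}$ norms at most $Q^C$;
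- in these charts, $G(x,y_1,y_2)$ is one of
$$(x,y_1),\qquad(x,y_1^2+y_2^2),\qquad(x,y_1y_2).\tag{10}$$

We claim that, for some $C$ and all large $Q$, every point is $C$-good. Otherwise, choose points $u_Q$ that are not $C_Q$-good, with $C_Q\to\infty$. After passing to a subsequence, each singular value and eigenvalue considered below either is negligible or has a moderate reciprocal.

Let $s_1\ge s_2$ be the singular values of $DG(u_Q)$. If $1/s_2$ is moderate, the inverse function theorem gives the first form in (10) with moderate bounds, a contradiction. So $s_2$ is negligible.

Suppose $s_1$ is negligible too. For $\rho=Q^{-b}$, a ball of radius $\rho^{1/2}$ then maps into a ball of radius $Q^C\rho$. By (9), $\rho^{3/2}\le Q^C\rho^2$, with $C$ independent of $b$. This is false for large $b$.

So $1/s_1$ is moderate. In moderate charts centered at $u_Q$ and $G(u_Q)$, we have $G=(x,g(x,y))$ with $\nabla_yg(0)$ negligible. If $D_y^2g(0)$ has a negligible eigenvalue, a box with sides $\rho,\rho^{1/2},\rho^{1/3}$ maps into a ball of radius $Q^C\rho$. Then $\rho^{11/6}\le Q^C\rho^2$, again false for large $b$.

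Thus $D_y^2g(0)$ has a moderate inverse. The implicit function theorem gives a critical curve $y=y(x)$ at negligible distance from the origin. Completing squares in the Taylor formula about this curve, which is the Morse lemma with a parameter, gives the second or third form in (10). The radii and derivative bounds in these operations depend polynomially on those of $g$ and on the norm of the inverse Hessian. Hence $u_Q$ is $C$-good for a fixed $C$, a contradiction.

*Step 2: some critical point has the third form.* The centroid argument below is in the spirit of Newman (1931). Maps with only definite folds were studied by Burlet and de Rham (1974).

Suppose all critical points have the second form. They then make up a closed one-dimensional submanifold $\Gamma$, possibly empty, and each is isolated in its fiber. The remaining fiber components are circles, which form locally trivial families. Since $\mathbb T^3\setminus\Gamma$ is connected, either all these circles are contractible or none is.

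Suppose all are contractible. They then lift to closed curves in $\mathbb R^3$. Map each point of such a curve to the arclength centroid of the curve, and fix the points over $\Gamma$. This map is continuous, because the circles near $\Gamma$ are small. It differs from the identity by a periodic function, so it is onto by Brouwer's theorem. But off the lift of $\Gamma$, it is smooth of rank at most two. Its image is therefore a null set, a contradiction.

So no circle is contractible, which forces $\Gamma=\emptyset$. Then $G$ is a proper submersion, hence a fiber bundle. The fundamental group of each fiber circle injects into $\mathbb Z^3$. The homotopy exact sequence shows that $\pi_2(M)=0$ and that $\pi_1(M)$ has an abelian subgroup of finite index. Thus $M$ is a torus, contrary to assumption.

*Step 3: the resulting ridge cannot be cancelled.* Take a partition of unity $(\chi_l)$ with moderately many terms and moderate derivatives, whose supports and their images lie well inside good charts. Let $\xi_l$ be the density of $G_*(\chi_l\mathfrak m)$ with respect to area, and put $\xi=\sum_l\xi_l$. Write $(x,t_l)$ for the target coordinates in chart $l$.

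For the first form in (10), $\xi_l$ has moderate $C^2$ norm. For the second, the same holds on each side of $t_l=0$.

For the third, stationary phase (Hörmander, 1983, Lemma 7.7.3) gives, for a compactly supported amplitude $\varphi$,
$$\int e^{i\nu y_1y_2}\varphi(x,y)\,dy=\frac{2\pi}{|\nu|}\sum_{j=0}^3\frac{i^j}{j!\,\nu^j}(\partial_{y_1}\partial_{y_2})^j\varphi(x,0)+O(|\nu|^{-5}).$$
The remainder and its first two $x$-derivatives are controlled by finitely many derivatives of $\varphi$; this fixes $j_0$. Away from $\nu=0$, the function $|\nu|^{-1}\nu^{-j}$ is the Fourier transform of a multiple of $t^j\log|t|$. Therefore
$$\xi_l=a_l\log(1/|t_l|)+b_l,$$
where $a_l$ and $b_l$ have moderate $C^2$ norms. Moreover, $a_l(x,0)$ is $\chi_l(x,0,0)$ times a positive factor with moderate reciprocal. Applying the Laplace–Beltrami operator, we obtain for $t_l\ne0$
$$\Delta_M\xi_l=a_l(x,0)\frac{|\nabla t_l|^2}{t_l^2}+O\Big(\frac{Q^C}{|t_l|}\Big).\tag{11}$$
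The leading terms in (11) are nonnegative for every $l$.

Let $u_0$ be a critical point from Step 2. Some $\chi_l(u_0)$ is at least $Q^{-C}$. Consider the disc of radius $\varepsilon=Q^{-b}$ about $G(u_0)$, with $b$ large. For $\rho\le\varepsilon$, the $\rho$-neighborhoods of the sets $\operatorname{supp}\xi_l\cap\{|t_l|\le\rho\}$, taken over all fold charts, cover area at most $Q^C\rho\varepsilon$ in this disc.

Take $\rho=\varepsilon Q^{-C-1}$ and a point of the disc outside these neighborhoods. On the disc of radius $\rho$ about that point, (11) gives
$$\Delta_M\xi\ge Q^{-C'}\varepsilon^{-2}-Q^{C'}\varepsilon^{-1},$$
with $C'$ independent of $b$. For large fixed $b$, this tends to infinity.

Let $f\ge0$ be a smooth bump in this last disc, with integral one and moderate derivatives. Then $\int f\Delta_M\xi\to\infty$. On the other hand, (8) and the smoothness of $\mu$ give
$$\int f\Delta_M\xi=\int\Delta_Mf\,dG_*\mathfrak m=\int\Delta_Mf\,d\mu+o(1)=O(1).$$
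This contradiction proves (d). ∎

### A.4. Proofs of Theorems 5–7

We use the testing method of Ghosal et al. (2000). As in Chae et al. (2023), the lower limit on $\sigma$ enters the entropy only through its logarithm.

**Proposition 12** *Let $1\le Q\le N^C$. Suppose there are $S^*$ and $\sigma^*\in[\underline\sigma_N,1]$, with $\#S^*\le Q$ and $\|S^*\|_\infty\le C$, such that*
$$K(p_0,\tilde p_{S,\sigma})\le CQ\log N/N\quad\text{whenever}\quad\|S-S^*\|_\infty+|\sigma-\sigma^*|\le\underline\sigma_N/N.$$
*Then, for every $\eta>0$, the posterior concentrates on $\{\#S\le N^\eta Q,\ H^2\le N^\eta Q/N\}$.*

**Proof** The stated neighborhood has prior mass at least $\exp(-CQ\log^2N)$. Let $\Xi$ be the prior average over it of $\sum_i\log(p_0/\tilde p_{S,\sigma})(Y_i)$. The negative part of a log likelihood ratio has expectation at most one, so $\mathrm E\,\Xi_+\le CQ\log N+1$. By Jensen's and Markov's inequalities,
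$$\int\prod_i\frac{\tilde p_{S,\sigma}}{p_0}(Y_i)\,d\Pi\ge\exp(-Q\log^3N)\tag{12}$$
with probability tending to one.

Put $\bar Q=N^{\eta/2}Q$. Let $\mathcal F$ consist of the parameters with $\#S\le\bar Q$ and all Fourier coefficients bounded by $\bar Q$. Then $\Pi(\mathcal F^c)\le e^{-\bar Q/2}$ for large $N$.

The Hellinger distance between two model densities is at most $C(\|S-S'\|_\infty+|\sigma-\sigma'|)/\underline\sigma_N$. So $\mathcal F$ is covered by $e^{L}$ Hellinger balls of radius $1/N$, with $L\le C\bar Q\log^2N$. For $\varepsilon^2=\bar Q\log^3N/N$, there is consequently a test of $p_0$ against the members of $\mathcal F$ at distance at least $\varepsilon$, with both error probabilities at most $e^{L-cN\varepsilon^2}$ (Ghosal et al., 2000, §7).

These errors and $\Pi(\mathcal F^c)$ are of smaller order than the right side of (12). Fubini's theorem gives the conclusion for $\tilde p_{S,\sigma}$. This density is within $\sqrt{2\omega}\le\sqrt2/N$ of $p_{S,\sigma}$. ∎

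We have $K(p_0,\tilde p_{S,\sigma})\le K(p_0,p_{S,\sigma})+2\omega$. By (3), Proposition 12 therefore applies with $\sigma^*=\sigma_0$ whenever $\sigma_0\ge\underline\sigma_N$ and the quantity (5) satisfies $\Delta^2\le Q/N$.

*Proof of Theorem 5.* Take $Q=N^{\eta}r_N^{-d}=N^{1+\eta}\epsilon_N^2$. The construction for Theorem 4(a), with a sufficiently small loss in the exponent, gives $\Delta\le\epsilon_N$. Its constants depend on $S_0$ only through its Hölder norm. Since $\eta$ is arbitrary, Proposition 12 gives the upper bound.

For the lower bound, write $r=r_N$. The assumptions give $r^\alpha\le\sigma_0\le r$. Start from a smooth map that sends one piece of $M$ diffeomorphically onto a cube in $\mathbb R^d\times\{0\}$. For a surface in $\mathbb R^3$, take an embedding with a flat piece.

In the cube, choose $m\asymp r^{-d}$ disjoint balls with centers $x_j$ and radius $Lr$, where $L$ is a large constant. Let $0\le\varphi\le1$ be a nonzero smooth bump in the unit ball. For $w\in\{0,1\}^m$, add
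$$c_1r^\alpha\sum_jw_j\varphi\{(x-x_j)/r\}$$
to coordinate $d+1$ on this piece. These maps are bounded in $C^\alpha$, and for small $c_1$ embeddings remain embeddings. The divergence between any two of the resulting $N$-sample laws is at most $Nc_1^2r^{2\alpha}/\sigma_0^2=c_1^2r^{-d}$.

To separate $w$ from $w'$, let $y'$ denote the first $d$ coordinates of $y$, and use
$$f(y)=\operatorname{sign}(y_{d+1})\sum_j(w_j-w_j')1\{|y'-x_j|\le Lr\}.$$
Unmoved points contribute nothing to $\mathrm E_wf-\mathrm E_{w'}f$. A point whose two heights differ by $t\le\sigma_0$ contributes at least $ct/\sigma_0$. This is because the tangential noise keeps it in its own ball with probability at least $3/4$.

Since $|f|\le1$, words differing in at least $m/8$ places give laws at $L_1$ distance at least $c\epsilon_N$, and hence at Hellinger distance at least $c\epsilon_N$. The Varshamov–Gilbert bound supplies $2^{m/8}$ such words. For small $c_1$, Fano's inequality completes the proof (Tsybakov, 2009, Chapter 2). ∎

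*Proof of Theorem 6.* For (i), use the construction for Theorem 4(a) with $Q=N^\eta$ and $\alpha$ large. For the upper bounds in (ii), use that for Theorem 4(b) with $Q=N^{1/3+\eta}$. In both cases $\Delta^2\le Q/N$, so Proposition 12 applies. An unused third angle changes only constants.

For the lower bound on $\#S$, take $\eta$ small and $Q=N^{\min(1/3,a/2)-\eta}$. Then $\sigma_0\le Q^{-2}/\log Q$. By Theorem 4(c), $\#S\le Q$ implies $H\ge cN^{-1/3+\eta}$. The upper bound, applied with $\eta/2$, excludes this.

If $a>2/3$, Theorem 4(c) also applies with $Q=N^{1/3+\eta/2}$ for small $\eta$. The posterior concentrates on $\#S\le Q$, and there $H\ge c/Q\ge N^{-1/3-\eta}$. ∎

*Proof of Theorem 7.* Take $A$ in Theorem 4(d) to be a positive integer. For large $q$, put
$$\sigma_0=q^{-4A-3},\qquad Q_j=q^{1+j/(8A)},\quad j=0,\dots,8A.$$
Then $E_3(Q_0)\le\sqrt2$ and $E_3(Q_{8A})\ge q^{-2A}/2$. So some $j$ satisfies
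$$E_3(Q_{j+1})\ge\tfrac12q^{-1/4}E_3(Q_j).\tag{13}$$
Set $N=\lceil Q_j/E_3(Q_j)^2\rceil$. Then $q/2\le N\le5q^{4A+2}$, so $N^{-b}\le\sigma_0\le N^{-1}$ for a fixed $b$.

Choose $(S^*,\sigma^*)$ with $\#S^*\le Q_j$ and $H\le2E_3(Q_j)$. Theorem 4(b) gives $E_3(Q_j)\le Q_j^{-2/3}$, so $S^*$ is bounded by Proposition 11.

If $\sigma^*<\underline\sigma_N$, add $\underline\sigma_N^2$ to the fitted variance. Convolution does not increase Hellinger distance, so this raises $H$ by at most $C\underline\sigma_N/\sigma_0=o(1/N)$. It follows that $H^2\le CQ_j/N$ throughout the neighborhood in Proposition 12.

The clutter term gives $p_0/\tilde p_{S,\sigma}\le CN^2\sigma_0^{-3}$. The elementary inequality
$$t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$$
then yields $K(p_0,\tilde p_{S,\sigma})\le CQ_j\log N/N$ on this neighborhood. By Proposition 12 with small $\eta$, the posterior concentrates on $\#S\le Q_{j+1}$ as $q\to\infty$. On that set, (13) gives
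$$H\ge\tfrac12q^{-1/4}(Q_j/N)^{1/2}\ge\tfrac12q^{1/4}N^{-1/2}\ge N^{-1/2+c}.\qquad∎$$

### A.5. Proof of Corollary 8

Take $\eta$ small. By Theorems 5 and 6, we may assume that $H\le N^\eta e_N$ and $\#S\le Q=N^{1+\eta}e_N^2$. Then $QH^2\le N^{-1/4}$, and Proposition 11 applies. Put $\ell=\sigma_0\log N$.

Let $\varphi(u)$ be the signed distance from $S(u)$ to $M$, and let $\rho=\|\varphi\|_\infty$. In the rescaled variables, all derivatives of $\varphi$ are bounded. The Landau–Kolmogorov inequality therefore gives $\|\nabla\varphi\|_\infty\le C_j\rho^{1-1/j}$ for every $j$. So $|\varphi|\ge\rho/2$ on a set of measure at least $c_j\rho^{k/j}/Q$.

If $\rho>4\ell$, the complement of $M^\ell$ has $P_{S,\sigma}$-probability at least $c_jN^{-bk/j}/Q$, and $P_0$-probability at most $1/N$. This contradicts (2) for large $j$. Hence $\rho\le4\ell$.

Conversely, suppose a point of $M$ is at distance $\rho'>4\ell$ from $S(\mathbb T^k)$. The ball of radius $\rho'/2$ about it has $P_0$-probability at least $c\rho'^2$ and $P_{S,\sigma}$-probability at most $1/N$. By (2), $\rho'\le CN^\eta e_N$. Since $\eta$ is arbitrary, the Hausdorff bound follows.

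Finally, let $k=2$ and let $M$ have genus at least two. The map $G$ has degree zero, since a map of nonzero degree would inject $H^1(M;\mathbb R)$ into $H^1(\mathbb T^2;\mathbb R)$. Hence $V(G)=0$. Along the path $S_t=G+t(S-G)$,
$$\Big|\frac d{dt}V(S_t)\Big|=\Big|\int(S-G)\cdot(\partial_1S_t\times\partial_2S_t)\,du\Big|\le C\ell\,n_1n_2\le C\ell Q.$$
This tends to zero when $a>1/3$ and $\eta$ is small. ∎
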